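# Sharpening the Privacy Cost of Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among $K$ hyperparameter settings costs more privacy than training with one of them. In this paper, we give a tuning framework that re-runs each setting to check whether its score can be reproduced, and we show that this check lowers the cost. For an $(\varepsilon,\delta)$-DP trainer, it attains the budget $(\varepsilon+\varepsilon_0,\delta)$. This removes the utility-dependent factor from the bound of Ding and Wu and adds an accuracy guarantee for the released model. For the standard goal of matching the median score of the best setting, it attains $(c\varepsilon,K^{2/c+o(1)}\delta)$ for every $c>2$, where earlier tuners pay $K\delta$. For a $\rho$-zCDP trainer and fixed $\delta$, it lowers the leading term of the privacy loss from $4\sqrt{\rho\ln K}$ to $\sqrt{8\rho\ln K}$. We prove matching lower bounds for black-box tuners in all three cases.

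## 1 Introduction

Differential privacy (DP) [7] limits what a model reveals about any one training record, and DP-SGD [1] provides it for a single training run. In practice one tries $K$ hyperparameter candidates and keeps the best. Composition then multiplies the privacy loss by about $\sqrt K$. Chaudhuri and Vinterbo [4] avoid this under a stability assumption on the learner.

Ding and Wu [6] score each candidate by its average accuracy over $k$ shards of the data, select one by repeated threshold tests, and retrain it. Their budget is $(\varepsilon+\tilde O(\sqrt{(u^*-u_0)/g})\,\varepsilon_0,\delta)$, where $u^*-u_0$ is the utility gained and $g$ is its granularity. Their score has sensitivity $1/k$, so the exponential mechanism [12] would already remove the square root. However, neither method guarantees anything about the final model, because a setting that works on a shard may fail on the full training set.

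RandTune [11, 15] does give such a guarantee. It releases the best of a random number of runs, and with $O(K)$ runs it matches the median score of the best candidate. For any $c>2$, it and its later variants cost $c\varepsilon$ [5, 9, 15], and the factor 2 is necessary [11]. They also multiply $\delta$ by the number of runs [5, 10, 16]. For $\rho$-zCDP candidates, the bounds of [10, 15] have leading term $2\sqrt{\rho\ln K}+2\sqrt{\rho\ln(K/\delta)}$.

When a target score is known in advance, private testing [3, 11] finds a candidate that reaches it with non-negligible probability. Chaining the recent test of Chaturvedi, Henzinger and Upadhyay [3] with RandTune would multiply $\delta$ by about $K^{2/(c-2)}$, which helps only for $c>4$.

In this paper, we improve these bounds without knowing the target score. RandTune may release a run that its own candidate produces once in $K$ attempts. It therefore magnifies rare events $K$-fold, including those on which privacy fails. Matching the best median never requires such lucky runs, so we discard most of them. Table 1 summarizes the results.

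**Table 1: Methods for tuning $K$ candidates with DP.★**

| Method | Released model matches | Expected # runs | Privacy budget |
|---|---|---|---|
| Ding–Wu [6] | no guarantee | $kK$ on shards | $(\varepsilon+\tilde O(\sqrt{(u^*-u_0)/g})\varepsilon_0,\ \delta)$ |
| Theorem 1(a) | best $\gamma$-quantile, $\gamma=K^{-2\varepsilon/\varepsilon_0}$ | $O(K/\gamma)$ | $(\varepsilon+\varepsilon_0,\ \delta)$ |
| RandTune [5, 10] | best median | $O(K)$ | $(c\varepsilon,\ O(K\delta))$ |
| Theorem 1(b) | best median | $O(K)$ | $(c\varepsilon,\ O(K^{2/c}\delta))$ |
| RandTune, zCDP [10, 15] | best median | $O(K)$ | $(4\sqrt{\rho\ln K},\ \delta)$ |
| Theorem 1(c) | best median | $O(K\ln K)$ | $(\sqrt{8\rho\ln K},\ \delta)$ |

★ The failure probability is fixed. Exponents and leading constants hold up to an arbitrarily small slack. The last two rows are for fixed $\delta$ and $K\to\infty$.

## 2 Propose-replicate Hyperparameter Tuning

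A *run* of candidate $s\in[K]$ trains on the whole dataset and returns $y$, a model together with its validation score $u(y)\in[0,1]$. Its law is $P_s$, and privacy assumptions refer to all of $y$. Validation accuracy takes finitely many values, so after adding a tiny uniform tie-breaker and rescaling we may assume that scores have no atoms. Put $p_s(v)=P_s(u\ge v)$. A prime on a data-dependent quantity denotes its value on a neighbouring dataset.

A tuner is *$(q,\beta)$-accurate* if, for every dataset and every $v$ with $\max_s p_s(v)\ge q$, it releases a run of score at least $v$ with probability at least $1-\beta$. The case $q=1/2$ is the best-median goal of [11, 16].

> **Algorithm 1: Propose-replicate Hyperparameter Tuning**
>
> **Input:** $K$ candidates; parameters $\eta,\tau>0$; one of the two trial rules below.
>
> 1. Draw $T$ from the Gamma distribution with shape $\eta$ and scale $\tau$.
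> 2. Independently for each $s\in[K]$, perform $\mathrm{Poisson}(T)$ trials.
>    - *Worst-run rule $(a,\gamma)$.* Draw $\Lambda\sim\mathrm{Gamma}(a,1/\gamma)$ and make $\mathrm{Poisson}(\Lambda)$ runs. Keep the trial. Its rank is the lowest score, or uniform on $(1,2)$ if there was no run.
>    - *Replication rule $(w)$.* Propose one run $y$, with rank $u(y)$. Using further runs of $s$, keep the trial with probability $w(p_s(u(y)))$.
> 3. If no trial is kept, output $\bot$. Otherwise the kept trial of highest rank wins. Output its candidate, together with a fresh run (worst-run rule) or its proposal (replication rule). Nothing else is released.

Algorithm 1 borrows several known ingredients. The negative binomial number of trials comes from [15], and a random rate shared by all candidates appears in [5]. Log-probabilities are used as low-sensitivity scores in [11]. Poisson evaluation counts, and pure-DP tests of approximate-DP mechanisms, appear in [3]. Fractional powers of a coin's bias are sampled as in [13]. The new parts are the trial rules and their analysis.

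For $\theta\ge0$, let $z_\theta$ be the positive solution of $I(z)=1$, where

$$I(z)=2\int_0^{z/2}\Big(z+x+\sqrt{z^2+\theta}-\sqrt{x^2+\theta}\Big)dx .$$

The function $I$ is increasing, and its integrand lies between $z+x$ and $2z$. Hence $1/2\le z_\theta^2\le 4/5$, and $z_0^2=1/2$.

**Theorem 1.** *Fix $\beta\in(0,1)$. With suitable parameters, Algorithm 1 has the following guarantees.*

*(a) Let the candidates be $(\varepsilon,\delta)$-DP, let $\varepsilon,\varepsilon_0,\eta>0$, and let $\gamma\in(0,1)$ satisfy $\gamma\ge\delta/\varepsilon$. The algorithm is $(\varepsilon+\varepsilon_0,\delta)$-DP and makes $O(K/\gamma)$ runs in expectation. It is $(1-\gamma,\beta)$-accurate if $\gamma\le c_0K^{-(2+\eta)\varepsilon/\varepsilon_0}$, where $c_0>0$ depends only on $\beta$, $\eta$ and $\varepsilon/\varepsilon_0$.*

*(b) Let the candidates be $(\varepsilon,\delta)$-DP, let $a\ge1$ and $\varepsilon,\eta>0$, and suppose that*
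$$\delta':=2a(1+\eta)\big(K\beta^{-1/\eta}\big)^{1/a}\delta\le\varepsilon .$$
*The algorithm is $((2+\eta)a\varepsilon,\delta')$-DP and $(1/2,\beta)$-accurate, and makes $O(K)$ runs in expectation.*

*(c) Fix $\rho>0$, $\theta\ge0$ and $z>z_\theta$, and let the candidates be $\rho$-zCDP. For all large $K$, the algorithm is*
$$\Big(2\big(z+\sqrt{z^2+\theta}\big)\sqrt{\rho\ln K},\ o(K^{-\theta})\Big)\text{-DP}$$
*and $(1/2,\beta)$-accurate, and makes $O(K\ln K)$ runs in expectation.*

Hidden constants do not depend on $K$, $\gamma$, $\delta$, the candidates or the data. The earlier zCDP bound is the expression in (c) with $z=1$, so (c) is strictly better for every $\theta$.

**Proof.** *The law of the winner.* Let $Z(v)$ be the sum over $s$ of the probability that one trial of $s$ is kept and has rank at least $v$. Given $T$, the kept trials form a Poisson process, so none has rank at least $v$ with probability $e^{-TZ(v)}$. Averaging over $T$ gives

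$$\Pr[\text{no kept trial has rank}\ge v]=(1+\tau Z(v))^{-\eta}.\tag{1}$$

Put $\varphi(t)=\mathbb E[Te^{-Tt}]=\eta\tau(1+\tau t)^{-1-\eta}$. This function decreases and has integral 1 over $[0,\infty)$. Ranks have no atoms, so the Mecke formula for Poisson processes gives

$$\Pr[\text{the winner is a trial of $s$ lying in }E]=\mathbb E\big[\mathbf 1_{E}\,\mathbf 1_{\rm kept}\,\varphi(Z(\mathrm{rank}))\big],\tag{2}$$

where the expectation is over one trial of $s$.

Under the replication rule, $p_s(u(y))$ is uniform on $[0,1]$. Hence $Z(v)=\sum_sW(p_s(v))$, where $W(p)=\int_0^pw$. By (2), the output $(s,y)$ has law $\phi_s(u(y))P_s(dy)$, where
$$\phi_s(v)=w(p_s(v))\,\varphi(Z(v)).$$
Under either rule, the probability of $\bot$ does not depend on the data.

Suppose that the runs of each candidate are divided into cells indexed by $j$, and that $\phi_s\le e^{\kappa_j}\phi_s'$ on cell $j$. Suppose also that the candidates are $(\varepsilon_j,\delta_j)$-DP with $\varepsilon_j+\kappa_j\le\varepsilon'$. On cell $j$,
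$$\phi_s\,dP_s-e^{\varepsilon'}\phi_s'\,dP_s'\le\phi_s\,(dP_s-e^{\varepsilon_j}dP_s'),$$
and the positive part of the last bracket has mass at most $\delta_j$. Thus every set $E$ of outputs satisfies

$$\Pr[E]-e^{\varepsilon'}{\Pr}'[E]\le\sum_j\delta_j\sum_s\sup_{\text{cell }j}\phi_s .\tag{3}$$

We also note that

$$p\le e^\varepsilon p'+\delta\ \text{ and }\ \gamma\ge\delta/\varepsilon\quad\Longrightarrow\quad 1+p/\gamma\le e^\varepsilon(1+p'/\gamma).\tag{4}$$

*Part (a).* Use the worst-run rule with $a=\varepsilon_0/((2+\eta)\varepsilon)$ and $\tau=2^a(3/\beta)^{1/\eta}$. Put $F_s=1-p_s$. For $v\le1$, the rank $V_s$ of a trial satisfies
$$\Pr[V_s\ge v]=\mathbb E\,e^{-\Lambda F_s(v)}=(1+F_s(v)/\gamma)^{-a}.$$
For $v>1$ this probability does not depend on the data. By (4), each of these probabilities, and hence $Z(v)$, changes by a factor of at most $e^{a\varepsilon}$ between neighbours. Therefore
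$$\Pr[s\text{ wins}]=\mathbb E\,\varphi(Z(V_s))\le e^{(1+\eta)a\varepsilon}\,\mathbb E\,\varphi(Z'(V_s))\le e^{(2+\eta)a\varepsilon}\,\mathbb E\,\varphi(Z'(V_s')).$$
The last step integrates the tail comparison against the nonnegative, nondecreasing function $\varphi\circ Z'$. So the winning index is $\varepsilon_0$-DP, and composing with the fresh run gives $(\varepsilon+\varepsilon_0,\delta)$.

Now suppose that some candidate has $F_s(v)\le\gamma$. Then $Z(v)\ge2^{-a}$, so by (1) the winner has rank at least $v$ except with probability $\beta/3$. Call $s$ bad if $F_s(v)>\beta/3$. The expected number of trials of bad candidates with rank at least $v$ is at most $\eta\tau K(3\gamma/\beta)^a$. This is at most $\beta/3$ when
$$\gamma\le\frac\beta3\Big(\frac{\beta}{3\eta\tau K}\Big)^{1/a},$$
which defines $c_0$. If the winner is not bad, its fresh run scores below $v$ with probability at most $\beta/3$. The three errors add to $\beta$. The expected number of runs is at most $\eta\tau Ka/\gamma+1$.

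*Part (b).* Use the replication rule with
$$\gamma=\frac12\Big(\frac{\beta^{1/\eta}}K\Big)^{1/a},\qquad w(p)=\Big(\frac{p+\gamma}{1+\gamma}\Big)^{a-1},\qquad\tau=\frac{a(1+\gamma)^{a-1}}{K\gamma^a}=O(1).$$
Then $\delta'=a(1+\eta)\delta/\gamma$, so the hypothesis gives $\gamma\ge\delta/\varepsilon$.

Firstly, we implement $w$. Define a coin that shows heads outright with probability $\gamma/(1+\gamma)$, and otherwise shows heads if a fresh run of $s$ beats the proposal. Its bias is $\hat p=(p+\gamma)/(1+\gamma)\ge p$, where $p=p_s(u(y))$.

Write $a-1=n+b$ with $n$ an integer and $b\in[0,1)$. We require $n$ heads in $n$ flips. If $b>0$, we also draw a positive integer $N$ with generating function $1-(1-t)^b$ and require a head within $N$ more flips, stopping at the first head. This stage succeeds with probability $\hat p^{\,b}$ and takes $\hat p^{\,b-1}\le p^{b-1}$ flips in expectation. Since $p$ is uniform, it takes at most $1/b$ flips on average. So a trial is kept with probability $w(p)$, and the expected total number of runs is $O(K)$.

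Secondly, put $r_s(v)=1+p_s(v)/\gamma\ge1$ and $Q(v)=\frac1K\sum_sr_s(v)^a\ge1$. Direct integration gives
$$1+\tau Z=Q,\qquad\phi_s=\frac{\eta a}{K\gamma}\,\frac{r_s^{a-1}}{Q^{1+\eta}} .$$
If some $p_s(v)\ge1/2$, then $Q(v)\ge\beta^{-1/\eta}$, and (1) gives the accuracy. By (4), $\phi_s\le e^\kappa\phi_s'$ with $\kappa=(a-1)\varepsilon+a(1+\eta)\varepsilon$. Note that $\varepsilon+\kappa=(2+\eta)a\varepsilon$.

Finally, we bound $\sum_s\sup\phi_s$. Take any $v_1,\dots,v_K$, and relabel the candidates so that $v_1\ge\dots\ge v_K$. Put $d_s=r_s(v_s)^a/K$. Each $r_s$ is nonincreasing, so $Q(v_s)\ge\max(1,d_1+\dots+d_s)$. Using $r_s^{a-1}\le r_s^a$,
$$\sum_s\phi_s(v_s)\le\frac{\eta a}\gamma\sum_s\frac{d_s}{\max(1,d_1+\dots+d_s)^{1+\eta}}\le\frac{\eta a}\gamma\int_0^\infty\frac{dt}{\max(1,t)^{1+\eta}}=\frac{a(1+\eta)}\gamma .$$
Now (3) with a single cell proves the claim.

*Part (c).* Write $L=\ln K$ and $x(p)=\sqrt{\ln(1/p)/L}$, so that $p=K^{-x(p)^2}$. We use two facts about a $\rho$-zCDP mechanism:

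- It is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ [2].
- The probabilities of any event satisfy $p\le(e^{\alpha\rho}p')^{1-1/\alpha}$ for every $\alpha>1$ [14].

Taking $\alpha=\sqrt{\ln(1/p')/\rho}$ when this exceeds 1 gives $\sqrt{\ln(1/p)}\ge\sqrt{\ln(1/p')}-\sqrt\rho$, and otherwise this inequality is trivial. So $x(p)$ changes by at most $\Delta=\sqrt{\rho/L}$ between neighbours.

Put $C=z+\sqrt{z^2+\theta}$. It suffices to prove the claim for $z\in(z_\theta,1)$ with $C$ replaced by $C+\eta+\sqrt\eta+o(1)$. We can then decrease $z$ slightly and take $\eta$ small.

Firstly, we choose the shape of $w$. On $[0,z]$, let $f(x)=C-\sqrt{x^2+\theta}$. This function is nonincreasing and 1-Lipschitz, with $f(z)=z$. Hence $x+f(x)$ is nondecreasing and lies in $[z,2z]$. Define
$$B=\tfrac12\big(z/2+f(z/2)\big)\in[z/2,z],\qquad\omega_0(x)=\min\{B-x,\ f(x)-B\}.$$
Since $f(x)\ge z\ge\max(x,B)$, on $[0,z]$ we have

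$$|\omega_0(x)|\le f(x)-B,\qquad 0\le x+\omega_0(x)\le B.\tag{5}$$

The second term attains the minimum for $x\le z/2$, and the first for $x\ge z/2$. Therefore
$$2\int_0^z(x+\omega_0(x))\,dx=2\int_0^{z/2}(x+f(x))\,dx=I(z)>1.$$

Let $\omega=\omega_0$ on $[\zeta,z]$ and $\omega=0$ elsewhere, and put
$$G(x)=2\int_0^x\omega,\qquad H(x)=G(x)+x^2.$$
Fix $\zeta\in(0,z/2)$ small enough that $H(z)\ge1$. Then (5) also holds for $\omega$, so $H$ is nondecreasing, and it is $2B$-Lipschitz on $[0,z]$. The function $G$ is nondecreasing on $[0,B]$, nonincreasing on $[B,z]$, and constant afterwards. As $G(z)\ge1-z^2>0$, we have $G\ge0$.

Secondly, we implement the test. Let $h(t)=1$ for $t\le1$ and $h(t)=K^{-G(x(1/t))}$ for $t>1$. Then $h\le1$, and $h$ is constant on $[K,\infty)$. As a function of $\ln t$, $\ln h$ has slope $-\omega(x)/x$, which is at most $\lambda=C/\zeta$ in absolute value.

Fix an integer $m>\lambda$. Make fresh runs of $s$ at the ticks of a simulated rate-one Poisson clock, until $m$ of them beat the proposal or the clock reaches $K$. Keep the proposal with probability $h(\text{clock time})$. Then $w(p)=\mathbb E\,h(\Gamma/p)$ with $\Gamma\sim\mathrm{Gamma}(m,1)$. Since $\mathbb E\,e^{\lambda|\ln\Gamma|}<\infty$,

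$$w(p)=\Theta(h(1/p))=\Theta\big(K^{-G(x(p))}\big).\tag{6}$$

In particular, $w$ varies by only a constant factor on each interval $[p/2,p]$. It follows that

$$\Omega\big(K^{-H(x(p))}\big)\le W(p)\le O(L)\,K^{-H(x(p))}.\tag{7}$$

For the lower bound, integrate over $[p/2,p]$. For the upper bound, monotonicity of $H$ gives $t\,w(t)=O(K^{-H(x(p))})$ for all $t\le p$. This handles $[p/K,p]$. It also handles $[0,p/K]$, where $w$ varies by only a constant factor.

Since $h(2)\ge2^{-\lambda}$, we have $W(1/2)=\Theta(1)$. Set $\tau=\beta^{-1/\eta}/W(1/2)=\Theta(1)$, so that (1) gives the accuracy. A test takes at most $\int_0^1\min(m/p,K)\,dp=O(L)$ runs in expectation.

Thirdly, we compare neighbours. Put $\bar x_s=\min(x(p_s(v)),z)$ and $\tilde Z=1+\sum_sK^{-H(\bar x_s)}$. The terms with $\bar x_s=z$ add to at most 1, because $H(z)\ge1$. So (7) gives
$$\Omega(\tilde Z)\le1+\tau Z\le O(L)\,\tilde Z.$$
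By (5), $\tilde Z'\le K^{2B\Delta}\tilde Z$ and $|G(\bar x_s)-G(\bar x_s')|\le2\Delta(f(\bar x_s)+\Delta-B)$. Together with (6) and $B\le1$, these give

$$\ln\frac{\phi_s(v)}{\phi_s'(v)}\le2\sqrt{\rho L}\,\big(f(\bar x_s)+\eta\big)+O(\ln L).\tag{8}$$

Finally, we apply (3). Let $J=\lceil z^2\log_2K\rceil$. For $1\le j\le J$, cell $j$ contains the runs with $2^{-j}<p_s(u(y))\le2^{1-j}$, and we put $x_j=x(2^{1-j})$. Cell $J+1$ contains the remaining runs, and $x_{J+1}=z$. On cell $j$ we have $\bar x_s\ge x_j$. We claim that

$$\sum_s\sup_{\text{cell }j}\phi_s=O\big(K^{x_j^2}\big).\tag{9}$$

For the last cell, (6) bounds the sum by $O(K^{1-G(z)})=O(K^{z^2})$. For $j\le J$, choose $v_s$ with $p_s(v_s)=2^{-j}$, and relabel so that $v_1\ge\dots\ge v_K$. Any score $v$ in cell $j$ of candidate $s$ is below $v_s$, so $Z(v)\ge sW(2^{-j})$. The sum is therefore at most
$$O(w(2^{-j}))\sum_{s\ge1}\varphi\big(sW(2^{-j})\big)\le\frac{O(w(2^{-j}))}{W(2^{-j})}=O(2^j),$$
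which proves (9).

Take $\delta_j=K^{-x_j^2-\theta-\eta}$ and $\varepsilon_j=\rho+2\sqrt{\rho L(x_j^2+\theta+\eta)}$. Let $\kappa_j$ be the right side of (8) at $x_j$. Since $f(x_j)+\sqrt{x_j^2+\theta}=C$,
$$\varepsilon_j+\kappa_j\le2\sqrt{\rho L}\,(C+\eta+\sqrt\eta)+O(\ln L).$$
By (3) and (9), the additive privacy parameter is $O(L)K^{-\theta-\eta}=o(K^{-\theta})$. ∎

**Discussion.** The exponents in (a) and (b), and the constant in (c) at $\theta=0$, cannot be improved in the following model. Call a tuner *black-box* if it accesses the data only by requesting runs, sees only their scores, and releases one run with its index, or $\bot$. It may be adaptive and make arbitrarily many runs. Its privacy guarantee must hold for all candidates with the stated privacy. Algorithm 1 and RandTune are of this kind.

**Theorem 2.** *Fix $\varepsilon,\varepsilon_0,\rho,b,c>0$. For all large $K$, no black-box tuner does any of the following.*

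*(a) It is $(\varepsilon+\varepsilon_0,\delta)$-DP on $(\varepsilon,\delta)$-DP candidates and $(1-K^{-b},1/2)$-accurate, where $b<2\varepsilon/\varepsilon_0$ and $0<\delta=o(1)$.*

*(b) It is $(c\varepsilon,K^b\delta)$-DP on $(\varepsilon,\delta)$-DP candidates and $(1/2,1/2)$-accurate, where $b<2/c$ and $0<K^b\delta=o(1)$.*

*(c) It is $(c\sqrt{\rho\ln K},1/100)$-DP on $\rho$-zCDP candidates and $(1/2,1/2)$-accurate, where $c<\sqrt8$.*

The proof is in Appendix A. There we also show that no sharper analysis of RandTune can match Theorem 1(b), or Theorem 1(c) at $\theta=0$. The same argument closes a factor-2 gap in an exponent left in [3].

The results have several limits. Unlike [6], we need every search run to be private. Part (a) needs polynomially many runs, and its accuracy guarantee needs a polynomially small $\delta$. The constants grow as $\eta$ and $\beta$ shrink, and part (c) is asymptotic, so we claim no numerical gain on small grids. Theorem 2 does not cover tuners that inspect the models or train on subsets of the data.

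## 3 Conclusion

In this paper, we showed that testing whether a score can be reproduced lowers the privacy cost of tuning an arbitrary private learner. It gives an additive overhead $\varepsilon_0$ together with a guarantee on the released model. Under the usual best-median goal, it gives a polynomially smaller $\delta$ and a smaller leading constant for zCDP. The exponents are optimal for black-box tuners, as is the constant for fixed small $\delta$. The optimal zCDP constant for $\delta=K^{-\theta}$ with $\theta>0$ remains open.

## Appendix A: Proof of Theorem 2

We use scores in $\{0,1\}$ and call score 1 a success. Randomly permuting the candidates preserves privacy and accuracy, so we may assume that the tuner is symmetric. Let $(\varepsilon',\delta')$ be its privacy guarantee.

The tuner sees only scores. So the probability $\pi_s(p)$ that it releases a success of $s$ depends only on the vector $p$ of success probabilities. Given that event, the released run has law $P_s(\cdot\mid\text{success})$. Write $\pi_S=\sum_{s\in S}\pi_s$.

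Any pair $P_s,P_s'$ that meets the candidates' privacy guarantee in both directions extends to a private mechanism: use $P_s'$ on one dataset and $P_s$ on all others. For such pairs and any sets $A_s$ of successful runs, privacy gives

$$\sum_s\pi_s(p)\frac{P_s(A_s)}{p_s}\le e^{\varepsilon'}\sum_s\pi_s(p')\frac{P_s'(A_s)}{p_s'}+\delta'.\tag{10}$$

**Rare successes cannot be released often.** Let $p_s=q$ for all $s\in S$, and take $A_s=\emptyset$ outside $S$. For $(\varepsilon,\delta)$-DP candidates, we may take $p'=p$, $P_s(A_s)=\min(\delta,q)$ and $P_s'(A_s)=0$. Then (10) gives

$$\pi_S(p)\le\delta'\max(1,q/\delta).\tag{11}$$

For zCDP, put $\mu=\sqrt{2\rho}$, so that the pair $N(0,1)$, $N(\mu,1)$ is $\rho$-zCDP. Let $\bar\Phi$ be the standard Gaussian tail, and write $q=\bar\Phi(\xi)=2\bar\Phi(\xi_1)$, so that $\xi_1\ge\xi$. Let a run be a Gaussian sample $X$, successful when $|X|\ge\xi_1$, and let $A_s=\{X\le-\xi_1\}$. Then $P_s(A_s)/p_s=1/2$. Comparing densities gives
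$$\frac{P_s'(A_s)}{p_s'}\le\frac{\bar\Phi(\xi_1+\mu)}{\bar\Phi(\xi_1-\mu)}\le e^{-2\mu\xi}.$$
Hence

$$\pi_S(p)\le2e^{\varepsilon'-2\mu\xi}+2\delta'.\tag{12}$$

**Rare successes must be released often.** The next lemma is a many-level form of the packing argument in [11], in the spirit of the soft-max lower bound in [8]. Let $R\ge1$ be an integer with $J=\lfloor\ln K/\ln(R+1)\rfloor\ge1$, and fix probabilities $q_0,\dots,q_{2J}$. For $t\in\{0,\dots,2J\}^K$, write $\pi_S[t]$ for the value of $\pi_S$ at $p_s=q_{t_s}$.

**Lemma.** *Suppose that $\pi_S[t]\le\frac R{10}\pi_S[t']+\frac1{20}$ whenever $\|t-t'\|_\infty\le1$ and $t_s,t_s'<2J$ for all $s\in S$. Then some $t$ has $\min_st_s=0$ and $\sum_{s:\,t_s<2J}\pi_s[t]\le3/10$.*

*Proof.* Since $\sum_{j=0}^JR^j\le(R+1)^J\le K$, we can divide $[K]$ into sets $S_0,\dots,S_J$ with $|S_j|=R^j$ for $j<J$ and $|S_J|\ge R^J$. Put $t_s=2j$ on $S_j$.

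Let $S$ be the union of the $S_j$ with $j<J$ even. For each such $j$, put $t_s'=2j+1$ on $S_j\cup S_{j+1}$, and leave the other coordinates unchanged. By symmetry, $\pi_{S_j}[t']\le\pi_{S_{j+1}}[t']/R$. Hence $\pi_S[t']\le1/R$, and so $\pi_S[t]\le3/20$. The same argument applies to odd $j$. ∎

In each case below, $q_0$ meets the accuracy requirement. So the candidates at level $2J$ must have total $\pi$ at least $1/2-3/10=1/5$, and we contradict this using (11) or (12).

*Case (a).* Fix a large integer $d$, and take
$$R=\lceil20e^{d\varepsilon_0}\rceil,\qquad q_i=\big(1+e^{d\varepsilon(i-2J+1)}\big)^{-1}.$$
Since $2d\varepsilon/\ln(R+1)\to2\varepsilon/\varepsilon_0$ as $d\to\infty$, we can arrange that $1-q_0\le K^{-b}$ for large $K$, and that $q_{2J}<1/5$.

Put $\alpha=q_{2J}^2/2$, which does not depend on $K$. Let $q,q'\ge q_{2J}$ have log-odds within $\varepsilon$ of each other. Then the three-point laws
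$$(\alpha,\ q-\alpha,\ 1-q)\quad\text{and}\quad(e^{-\varepsilon}\alpha,\ q'-e^{-\varepsilon}\alpha,\ 1-q')$$
form an $\varepsilon$-DP pair. The only inequality that is not immediate is $q'-e^{-\varepsilon}\alpha\le e^\varepsilon(q-\alpha)$. It holds because $q'\le e^\varepsilon q/(1+(e^\varepsilon-1)q)$ implies
$$e^\varepsilon q-q'\ge(e^\varepsilon-1)q^2\ge(e^\varepsilon-e^{-\varepsilon})\alpha .$$

Let the first two outcomes be successes. Take $A_s$ to be the first outcome for $s\in S$, and empty otherwise. Then (10) becomes
$$\sum_{s\in S}\frac{\pi_s(p)}{p_s}\le e^{\varepsilon_0}\sum_{s\in S}\frac{\pi_s(p')}{p_s'}+\frac\delta\alpha .$$
Apply this $d$ times and use $q_i\ge1/2$ for $i<2J$. We get $\pi_S[t]\le2e^{d\varepsilon_0}\pi_S[t']+o(1)$, so the lemma applies. But (11) bounds the mass at level $2J$ by $\max(\delta,q_{2J})<1/5$.

*Case (b).* Take $R=\lceil10e^{dc\varepsilon}\rceil$ and $q_i=\frac12e^{-d\varepsilon i}$, with the integer $d$ large enough that $q_{2J}=o(K^{-b})$. For $q\le1/2$, coins of bias $q$ and $e^{-\varepsilon}q$ form an $\varepsilon$-DP pair. Apply (10) $d$ times, with $A_s$ the set of all successes for $s\in S$. This gives $\pi_S[t]\le e^{dc\varepsilon}\pi_S[t']+o(1)$, so the lemma applies. But (11) bounds the mass at level $2J$ by $\max(K^b\delta,K^bq_{2J})=o(1)$.

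*Case (c).* Take $R=\lceil10e^{\varepsilon'}\rceil$ and $q_i=\bar\Phi(\mu i)$. Coins at adjacent levels are post-processings of the Gaussian pair, so one use of (10) shows that the lemma applies. At level $2J$ we have $\xi=2\mu J$, and hence
$$2\mu\xi=8\rho J=(8/c+o(1))\sqrt{\rho\ln K}.$$
Since $8/c>c$, (12) bounds the mass at that level by $1/50+o(1)$. ∎

**Consequence for RandTune.** RandTune draws candidates uniformly. It therefore succeeds equally often whether one candidate has $p_s=1/2$ and the rest have 0, or all have $p_s=1/(2K)$. If it is $(1/2,1/2)$-accurate, then (11) with $S=[K]$ forces $\delta'\ge\min(1/2,K\delta)$. For zCDP candidates and $\delta'\le1/100$, (12) forces $\varepsilon'\ge(4-o(1))\sqrt{\rho\ln K}$.

**Consequence for private testing.** Consider an $\varepsilon_0$-DP tester that scans $K$ coins, each $\varepsilon$-DP, and stops at the first one it accepts. With probability at least $1/2$, it must accept any coin it reaches with bias at least $p^*\le1/2$, and no coin with bias at most $\bar p$. In [3], the ratio $p^*/\bar p$ is shown to need exponent at least $\varepsilon/\varepsilon_0$ in $K$, and any exponent above $2\varepsilon/\varepsilon_0$ is achieved.

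Present the coins in random order, and let $\pi_s$ be the probability of accepting coin $s$. By group privacy, the lemma applies with $R=\lceil10e^{d\varepsilon_0}\rceil$ and $q_i=p^*e^{-d\varepsilon i}$. If $q_{2J}\le\bar p$, the tester would accept a coin with $t_s<2J$ with probability at least $1/2$, contradicting the lemma. Hence $\bar p<q_{2J}$. Taking $d=\lceil\sqrt{\ln K}\rceil$ gives $p^*/\bar p\ge K^{(2-o(1))\varepsilon/\varepsilon_0}$, so the exponent achieved in [3] is optimal.
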